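# A One-Dimensional Proof of Privacy for Gaussian Objective Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of proving that a classifier learned from a randomly perturbed objective is differentially private. Rajkumar and Agarwal [1] proved this for Gaussian perturbations and based a multiparty learning algorithm on it. Their proof, like the shorter ones found since, changes variables in $d$ dimensions and compares two Hessian determinants. In this paper, we give a proof that needs neither step. Adding a data point can be offset by sliding the noise along a fixed direction, and one scalar inequality bounds how much the slide stretches lengths. The argument uses no matrices or second derivatives, and gives the theorem of [1] with the same noise level and privacy definition. It also covers constraints and nonsmooth regularizers without the usual approximation argument.

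## 1 Introduction

A classifier trained on medical or financial records can reveal information about the people behind them. Differential privacy [2] limits this risk by requiring that the distribution of the classifier change little when one record is replaced. A standard way to achieve it is objective perturbation [3, 4], which adds a random linear term to the training objective. Rajkumar and Agarwal [1] observed that a Gaussian term suits data held by several parties, since each party can contribute an independent share of it. Their main result (Theorem 4.1 of [1]) is that the resulting classifier is $(\epsilon,\delta)$-differentially private.

In this paper, we give a more elementary proof of that result. The earlier proofs known to us compute the density of the classifier and then estimate the determinant appearing in it. We instead compare noise vectors that produce the same classifier, one line at a time. Beyond basic convexity, this requires only Fubini's theorem.

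**Organization of the paper.** Section 2 fixes the setting and discusses earlier proofs. Section 3 develops the argument, Section 4 derives the privacy guarantees, and Section 5 treats nonsmooth problems. Complete proofs are in the appendix, whose first two items make up the proof of the main theorem.

## 2 Preliminaries and Background

### 2.1 Differential Privacy

Two data sets of size $N$ are *neighbors* if they differ in one element. We use the definition that [1] adopts from [11].

**Definition.** An algorithm $\mathcal A$ with outputs in $\mathbb R^d$ is $(\epsilon,\delta)$-differentially private if, for each data set $D$, there is a Borel partition $\mathbb R^d=\Omega_1\cup\Omega_2$ such that $\Pr[\mathcal A(D)\in\Omega_1]\le\delta$ and
$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$$
for every neighbor $D'$ of $D$ and every Borel set $S\subseteq\Omega_2$.

One partition must serve all neighbors. The definition implies the more common requirement that $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all Borel $S$.

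In [1] the inequality is written for densities, as $p_D(w)\le e^\epsilon p_{D'}(w)$ on $\Omega_2$. This is the same condition up to null sets. Our $\Omega_2$ will be open, so the inequality even holds at every point of $\Omega_2$ for the canonical version of the density, namely the upper limit of probability divided by volume over balls shrinking to $w$. To see this, take $S$ to be such a ball.

### 2.2 Gaussian Objective Perturbation

Examples $(x_i,y_i)$ satisfy $\|x_i\|\le1$ and $y_i\in\{\pm1\}$, where $\|\cdot\|$ is the Euclidean norm. We identify each example with $a_i=y_ix_i$. For a loss $\phi$ and $\lambda>0$, the training objective is
$$J(w)=\frac1N\sum_{i=1}^N\phi(a_i^\top w)+\frac\lambda2\|w\|^2 .$$
We assume that $\phi$ is differentiable and that, for some $c>0$,
$$|\phi'(z)|\le1,\qquad 0\le\phi'(z+s)-\phi'(z)\le cs\qquad(z\in\mathbb R,\ s\ge0).\tag{1}$$
By the mean value theorem, this includes the losses of [1], which are convex and twice differentiable with $|\phi'|\le1$ and $\phi''\le c$.

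---

**Algorithm GOP** (Algorithm 4 of [1]), with parameters $\epsilon>0$ and $0<\delta<1$

1. Set $\tilde\epsilon=\epsilon-2\log(1+\frac{c}{N\lambda})$ and $\Delta=0$. If $\tilde\epsilon\le0$, set instead $\tilde\epsilon=\frac\epsilon2$ and $\Delta=\frac{c}{N(e^{\epsilon/4}-1)}-\lambda$.
2. Choose $\sigma>0$ such that $R:=(\sigma^2\tilde\epsilon-2)/2$ is positive and $\Pr[\chi^2_d\le R^2/\sigma^2]=1-\delta$.
3. Draw $\eta\sim\mathcal N(0,\sigma^2I_d)$ and return the minimizer of $J(w)+\frac1N\eta^\top w+\frac\Delta2\|w\|^2$.

---

These are the hypotheses and constants on which the proof in [1] relies. Its theorem statement leaves $\|x_i\|\le1$ and the absolute value on $\phi'$ implicit. Where its pseudocode has misprints, we take $\sigma$ from its appendix and $\Delta$ from [4].

Write $\Lambda=N(\lambda+\Delta)$ and $\kappa=1+c/\Lambda$. All we need from steps 1 and 2 is
$$\kappa^2e^{\tilde\epsilon}=e^\epsilon,\qquad 2R+2=\sigma^2\tilde\epsilon,\qquad\Pr[\|\eta\|\ge R]=\delta.\tag{2}$$

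Keeping $\Lambda$ fixed, define for a data set $D$ of any size (counted with multiplicity)
$$F_D(w)=\sum_{a\in D}\phi(a^\top w)+\frac\Lambda2\|w\|^2,\qquad w_D(b)=\arg\min_w\,\{F_D(w)-b^\top w\}.$$
Then GOP returns $w_D(b)$, where $b=-\eta\sim\mathcal N(0,\sigma^2I_d)$. By strong convexity the minimizer exists and is unique, and
$$w=w_D(b)\iff\nabla F_D(w)=b.\tag{3}$$
Since $\phi'$ is nondecreasing, $(\nabla F_D(v)-\nabla F_D(w))^\top(v-w)\ge\Lambda\|v-w\|^2$. By Eq. (3), this says
$$\Lambda\|w_D(b')-w_D(b)\|^2\le(b'-b)^\top\big(w_D(b')-w_D(b)\big).\tag{4}$$
In particular, $w_D$ is $(1/\Lambda)$-Lipschitz.

### 2.3 Multiparty Classification

In the algorithm PSGD of [1], the data is split among $K$ parties. Party $k$ draws $\eta^k\sim\mathcal N(0,\frac{\sigma^2}{K}I_d)$ once. In each round it adds $\eta^k$ and some fresh noise to its local gradient. A third party receives only the sum of these messages and performs the update
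$$w_{t+1}=w_t-\frac{z_t}{N}\big(\nabla F_D(w_t)+\eta+\rho_t\big),\qquad\eta=\sum_{k=1}^K\eta^k,\tag{5}$$
from a fixed starting point $w_0$. The summed fresh noises $\rho_t$ are i.i.d. and independent of $\eta$, with mean zero and finite second moment. The step sizes $z_t\ge0$ satisfy $\sum z_t=\infty$ and $\sum z_t^2<\infty$.

### 2.4 Related Work

The idea of matching noise vectors that give the same classifier goes back to Chaudhuri and Monteleoni [3]. Chaudhuri et al. [4] corrected and generalized that analysis, bounding a ratio of Jacobian determinants through the eigenvalues of a rank-two perturbation. The proof in [1] follows this route and adds a Gaussian density estimate. We keep that estimate, and the choice of $\Omega_2$ that goes with it.

Redberg et al. [6] and Dwork et al. [7] gave sharper analyses for adding or removing one point, where the Hessian changes by rank one. The shortest earlier route we know to the theorem of [1] compares both Hessians with that of the $N-1$ shared points, using the matrix determinant lemma. Watkins and Arora [8] spell out this comparison, which improves the factor $\kappa^2$ of [1, 4] to $\kappa$. Thus neither the factor $\kappa$ nor the use of the shared points originates here.

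Kifer et al. [5] handled constraints and nonsmooth regularizers by passing to the limit from smooth problems, a method still in use [9]. Neel et al. [10] avoided Hessians by translating the noise, but for a modified algorithm with a discrete output space.

Our tools are classical. Eq. (4) is the usual monotonicity inequality for strongly convex functions, and integrating line by line is Cavalieri's principle. Maps that alter one coordinate are also the elementary case from which the general change-of-variables theorem is often built [12, Chapter 10]. Our contribution is to observe that the privacy proof needs only this elementary case, and that Eq. (4) alone controls it.

## 3 A New Argument for the Privacy of Objective Perturbation

### 3.1 Basic Idea

Suppose $D$ is obtained from a data set $E$ by adding a point $a$. How should the noise change if the classifier is to stay the same? The new point adds $\phi'(a^\top w)\,a$ to the gradient, so we add the same vector to the noise:
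$$T(b)=b+\phi'\big(a^\top w_E(b)\big)\,a.\tag{6}$$
By Eq. (3), $T(b)=\nabla F_D(w_E(b))$, and therefore
$$w_D(T(b))=w_E(b).\tag{7}$$
The map $T$ moves each point by at most $1$, which has little effect on the Gaussian density at typical points. It remains to control its effect on volume.

### 3.2 Volume Considerations: Attempt 1

Since $w_E$ is $(1/\Lambda)$-Lipschitz, $T$ is $\kappa$-Lipschitz, and so it enlarges volumes by at most $\kappa^d$. This is too weak, because Eq. (2) leaves room only for $\kappa^2$. The estimate charges for $d$ directions, although $T$ moves points in just one.

### 3.3 Volume Considerations: Attempt 2

We therefore restrict $T$ to a line parallel to $a$. When the noise moves by $ta$ with $t>0$, Eq. (4) shows that the change $s$ in the margin $a^\top w_E$ satisfies
$$\Lambda s^2\le ts.$$
This one inequality gives both $s\ge0$, so that $T$ never shrinks lengths on the line, and $s\le t/\Lambda$, so that it stretches them by at most $\kappa$.

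**Proposition 3.1.** For every Borel function $f\ge0$ on $\mathbb R^d$,
$$\int f(T(b))\,db\ \le\ \int f(b)\,db\ \le\ \kappa\int f(T(b))\,db .$$

The details are in the appendix.

## 4 Privacy Analysis

**Privacy of the perturbed minimizer.** Two neighbors $D,D'$ arise by adding one point to a common set $E$. Applying the upper bound of Proposition 3.1 to $D$ and the lower bound to $D'$ gives the main theorem.

**Theorem 4.1.** If $\phi$ satisfies Eq. (1), then GOP is $(\epsilon,\delta)$-differentially private. The factor $e^\epsilon$ can moreover be replaced by $\kappa e^{\tilde\epsilon}=e^\epsilon/\kappa$.

The proof, given in the appendix, is a chain of three inequalities.

**Comparison with earlier proofs.** The Gaussian estimate is common to both routes. The remaining steps compare as follows.

| Step | Shortest earlier route (Section 2.4) | Present proof |
|---|---|---|
| Regularity of the map from classifier to noise | Differentiable, with nonsingular derivative | No derivative taken |
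| Transfer of probability | Change of variables in $\mathbb R^d$ | Lengths of intervals, and Fubini |
| Effect of one point | Matrix determinant lemma and a bound on the inverse Hessian | $\Lambda s^2\le ts$ |
| $\phi''$ discontinuous (allowed in [1]) or missing at some points | Change of variables beyond $C^1$ maps, or a separate argument | No extra step |
| Constraints, nonsmooth regularizers | Smoothing and a limit theorem [5] | Same proposition |

The two routes measure the same quantity. For smooth $\phi$, the local stretch of $T$ along $a$ equals the ratio of the Hessian determinants of $F_D$ and $F_E$. The saving is that the stretch can be bounded without forming either determinant.

**Application to the multiparty setting.** Theorem 4.2 of [1] transfers the guarantee to PSGD by identifying its output with the minimizer to which it converges. We state the result with this identification made explicit.

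**Theorem 4.2.** If $\phi$ satisfies Eq. (1), then the iterates in Eq. (5) converge in probability to $w_D(-\eta)$, and this limit is $(\epsilon,\delta)$-differentially private.

The proof is the standard stochastic approximation estimate. The theorem makes no claim about finite iterates or the transcript seen by the third party, and without further assumptions no such claim is true.

**Proposition 4.3.** There is a twice differentiable loss satisfying Eq. (1) with the following property. For any $\epsilon,\delta,\lambda,N,K$, there are a starting point, admissible step sizes and an index $n$ for which $w_n$ is not $(\epsilon,\delta)$-differentially private.

The example, given in the appendix, uses large initial steps to cancel $\eta$. For positive results on finite iterates of deterministic gradient descent with small steps, see [8].

## 5 Analysis of Nonsmooth Problems

Let $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex, lower semicontinuous and independent of the data. It may encode an $L_1$ penalty, a closed convex constraint, or both. In this section $w_D(b)$ denotes the minimizer of $F_D(w)+r(w)-b^\top w$. The output may now have no density, but Proposition 3.1 concerns only the noise and continues to hold.

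**Theorem 5.1.** Assume Eq. (1), and let $\Lambda,\tilde\epsilon>0$, $0<\delta<1$ and $\kappa=1+c/\Lambda$. For all neighbors $D,D'$ and Borel sets $S$,
$$\Pr[w_D(b)\in S]\le\kappa e^{\tilde\epsilon}\Pr[w_{D'}(b)\in S]+\delta_0$$
in each of the following cases:

(a) $b$ has density proportional to $e^{-\tilde\epsilon\|b\|/2}$, and $\delta_0=0$;

(b) $b\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\tilde\epsilon\ge2\sigma\sqrt{2\log(1/\delta)}+2$, and $\delta_0=\delta$.

Guarantees of this kind are known [4, 5, 6]; the point here is that they follow from the same argument. Part (b) concerns the weaker, additive notion of privacy. It avoids dependence on $d$ by restricting attention to the span of the differing points, as in [6, 8].

## 6 Conclusion

We proved the privacy theorem of Rajkumar and Agarwal by showing that one data point slides the noise along parallel lines and stretches them by a factor between $1$ and $1+c/\Lambda$. This fact replaces the Jacobian computation in the smooth case and the limiting argument in the nonsmooth case. The algorithm and its noise level are unchanged, so the generalization analysis of [1] is unaffected.

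## Appendix

**Proposition 3.1.** For every Borel $f\ge0$, we have $\int f\circ T\le\int f\le\kappa\int f\circ T$.

*Proof.* If $a=0$, then $T$ is the identity. Otherwise, take any $b$ and $t>0$, and put $v=w_E(b+ta)-w_E(b)$ and $s=a^\top v$. By $\|a\|\le1$ and Eq. (4),
$$\Lambda s^2\le\Lambda\|v\|^2\le ts,\qquad\text{so}\qquad0\le s\le t/\Lambda .$$
Eqs. (1) and (6) then give
$$T(b+ta)-T(b)=t'a\qquad\text{with}\qquad t\le t'\le t+cs\le\kappa t .$$
Thus $T$ maps each line parallel to $a$ continuously and increasingly onto itself, multiplying the length of every interval by a factor in $[1,\kappa]$. The same holds for Borel subsets of the line, since their measure is defined by covering with intervals. This gives the two inequalities on each line, first for indicator functions and hence for all $f\ge0$. Fubini's theorem gives them on $\mathbb R^d$. $\square$

**Theorem 4.1.** If $\phi$ satisfies Eq. (1), then GOP is $(\epsilon,\delta)$-differentially private, even with $\kappa e^{\tilde\epsilon}$ in place of $e^\epsilon$.

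*Proof.* Let $\Omega_2$ be the open set $\{w:\|\nabla F_D(w)\|<R\}$ and let $\Omega_1$ be its complement. By Eqs. (2) and (3), $\Pr[w_D(b)\in\Omega_1]=\Pr[\|b\|\ge R]=\delta$.

Let $D'$ be any neighbor of $D$, let $E$ consist of their $N-1$ shared points, and let $T,T'$ be the maps of Eq. (6) for $D,D'$. Fix a Borel set $S\subseteq\Omega_2$ and put $B=\{b:w_E(b)\in S\}$. For $b\in B$ we have $\|T(b)\|=\|\nabla F_D(w_E(b))\|<R$. Also $\|T'(b)\|\le\|T(b)\|+2$, since each map moves $b$ by at most $1$. So on $B$ the Gaussian density $\gamma$ satisfies
$$\frac{\gamma(T(b))}{\gamma(T'(b))}=\exp\frac{\|T'(b)\|^2-\|T(b)\|^2}{2\sigma^2}\le\exp\frac{4R+4}{2\sigma^2}=e^{\tilde\epsilon}.$$
For $f(b)=\gamma(b)\mathbf 1[w_D(b)\in S]$, Eq. (7) gives $f(T(b))=\gamma(T(b))\mathbf 1[b\in B]$, and likewise for $D'$ and $T'$. Hence, by Proposition 3.1,
$$\Pr[w_D(b)\in S]\ \le\ \kappa\int_B\gamma(T(b))\,db\ \le\ \kappa e^{\tilde\epsilon}\int_B\gamma(T'(b))\,db\ \le\ \kappa e^{\tilde\epsilon}\Pr[w_{D'}(b)\in S].$$
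By Eq. (2), $\kappa e^{\tilde\epsilon}=e^\epsilon/\kappa\le e^\epsilon$. $\square$

The pointwise form in Section 2.1 follows as well. The output has a density by Eq. (3), because the Lipschitz map $\nabla F_D$ sends null sets to null sets.

**Theorem 4.2.** The iterates in Eq. (5) converge in probability to $w_D(-\eta)$, which is $(\epsilon,\delta)$-differentially private.

*Proof.* The sum $\eta$ of the independent shares is $\mathcal N(0,\sigma^2I_d)$, so Theorem 4.1 applies to $w_D(-\eta)$.

For convergence, condition on $\eta$ and put $m_t=\mathbf E\|w_t-w_D(-\eta)\|^2$, $h_t=z_t/N$ and $V=\mathbf E\|\rho_t\|^2$. The map $\nabla F_D+\eta$ vanishes at $w_D(-\eta)$, is $\Lambda$-strongly monotone, and is Lipschitz with constant $M=\Lambda+Nc$. Expanding the square in Eq. (5) gives
$$m_{t+1}\le(1-2\Lambda h_t+M^2h_t^2)\,m_t+Vh_t^2 .$$
Since $h_t\to0$, the bracket is eventually at most $e^{-\Lambda h_t}$. So for all large $j$ and all $n>j$,
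$$m_n\le m_j\exp\Big(-\Lambda\sum_{t=j}^{n-1}h_t\Big)+V\sum_{t\ge j}h_t^2 .$$
Letting $n\to\infty$ and then $j\to\infty$ shows that $m_n\to0$. This gives convergence in probability for each $\eta$, and bounded convergence removes the conditioning. $\square$

**Proposition 4.3.** A finite iterate of Eq. (5) need not be $(\epsilon,\delta)$-differentially private.

*Proof.* Take $d=1$ and $c=\pi/2$. Let $\phi'(z)=\sin(\pi z/2)$ for $|z|\le1$ and $\phi'(z)=\operatorname{sign}z$ otherwise. For $\theta\in\{0,1\}$, let $D_\theta$ consist of the point $\theta$ and $N-1$ zeros, so that $\nabla F_{D_\theta}(w)=\Lambda w+\theta\phi'(w)$.

For even $n$, take $w_0=n^2$, with $z_t=2N/\Lambda$ for $t<n$ and $z_t=1/t$ afterwards. Since $\phi'$ is odd, $u_t=(-1)^tw_t$ satisfies
$$u_{t+1}=u_t+\frac2\Lambda\big(\theta\phi'(u_t)+(-1)^t(\eta+\rho_t)\big)\qquad(t<n).$$
The expected total movement in these $n$ steps is $O(n)$. By Markov's inequality, $u_0,\dots,u_n$ are all at least $1$ with probability tending to $1$. On that event, summing the recursion cancels $\eta$ and gives
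$$\frac{w_n-n^2}{n}=\frac{2\theta}\Lambda+\frac2{\Lambda n}\sum_{t<n}(-1)^t\rho_t .$$
The last term tends to $0$ in probability by Chebyshev's inequality. So the probability that $w_n>n^2+n/\Lambda$ tends to $1$ under $D_1$ and to $0$ under $D_0$. For large $n$ this violates even the additive form of $(\epsilon,\delta)$-privacy. $\square$

**Theorem 5.1.** With the regularizer $r$ included, $\Pr[w_D(b)\in S]\le\kappa e^{\tilde\epsilon}\Pr[w_{D'}(b)\in S]+\delta_0$ in cases (a) and (b).

*Proof.* The objective is proper, lower semicontinuous and strongly convex, so it has a unique minimizer. Eq. (3) becomes
$$w=w_D(b)\iff b-\nabla F_D(w)\in\partial r(w).$$
Eq. (4) still holds because $\partial r$ is monotone. With $T$ defined by Eq. (6), Eq. (7) still holds because $T(b)-\nabla F_D(w)=b-\nabla F_E(w)$ at $w=w_E(b)$. The proof of Proposition 3.1 therefore applies unchanged.

Let $\nu$ be the noise density, and define $E,T,T',B$ as in the proof of Theorem 4.1. Suppose $G$ is a Borel set such that $\nu(T(b))\le e^{\tilde\epsilon}\nu(T'(b))$ whenever $T(b)\in G$. Starting from $f(b)=\nu(b)\mathbf 1[b\in G,\ w_D(b)\in S]$, the same chain of inequalities gives
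$$\Pr[b\in G,\ w_D(b)\in S]\le\kappa e^{\tilde\epsilon}\int_B\nu(T'(b))\,db\le\kappa e^{\tilde\epsilon}\Pr[w_{D'}(b)\in S].$$
It remains to find such a $G$ with $\Pr[b\notin G]\le\delta_0$.

In case (a), $G=\mathbb R^d$ works, since $\|T(b)-T'(b)\|\le2$.

In case (b), let $\Pi$ be the orthogonal projection onto the span of the two differing points. Put $R_0=\sigma\sqrt{2\log(1/\delta)}$ and $G=\{b:\|\Pi b\|<R_0\}$. Then $\Pr[b\notin G]\le\Pr[\chi_2^2\ge2\log(1/\delta)]=\delta$. The vector $T'(b)-T(b)$ lies in this span and has norm at most $2$. So whenever $T(b)\in G$,
$$\|T'(b)\|^2-\|T(b)\|^2=\|\Pi T'(b)\|^2-\|\Pi T(b)\|^2\le4R_0+4\le2\sigma^2\tilde\epsilon,$$
which is the required bound on $\nu$. $\square$
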